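# A Short Convergence Proof for Accelerated Asynchronous Gradient Descent by Comparing Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous gradient methods keep Nesterov's acceleration if each thread compensates for the momentum that builds up while it computes. Fang, Huang and Lin proved this for composite convex problems with arbitrary bounded delays, through a long calculation with momentum coefficients. In this paper, we give a short, self-contained proof. The next iterate is a weighted average of proximal points, and the compensated query point is the same average with the unread points replaced by the last one read. The triangle inequality bounds the distance between the two averages, and the serial analysis absorbs that distance. A single argument gives both the $O(1/\sqrt{\epsilon})$ rate for non-strongly convex problems and the $O(\sqrt{\kappa}\log(1/\epsilon))$ rate for strongly convex problems with condition number $\kappa$. It also allows larger step sizes and needs no serial warm-up.

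## 1 Introduction

In an asynchronous algorithm, threads update shared parameters without waiting for one another. The gradient applied at iteration $k$ was therefore computed from the state at an earlier iteration $j(k)$. Plain gradient methods tolerate this when the delay $k-j(k)$ is at most some $\tau$ (Niu et al., 2011; Agarwal and Duchi, 2011). The accelerated method of Nesterov (1983) is more delicate, because momentum keeps moving the iterate during the delay.

Fang et al. (2018) overcome this by "momentum compensation". Their Accelerated Asynchronous Gradient Descent (AAGD) replaces the serial extrapolation point $y^k$ by a point $w^k$ that lies several momentum steps ahead of the state read. Their main theorem, Theorem 1, gives accelerated rates for AAGD on non-strongly convex (NC) and strongly convex (SC) composite problems. That theorem is our subject. We do not treat their coordinate and variance-reduced algorithms.

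Two recent papers also analyze acceleration with delayed gradients, as shown in Table 1. The closest to ours is Kluger et al. (2026), who study compensated queries with a one-step delay and allow stochastic noise. Gürbüzbalaban et al. (2026) study a different momentum method under a fixed delay. It has a better dependence on $\tau$, matching the lower bound of Arjevani et al. (2020) up to logarithmic factors. Neither result contains the theorem of Fang et al.

**Table 1:** Analyses of acceleration with delayed gradients.

| Analysis | Delays | Proximal term | NC | SC | Treatment of the delay |
|---|---|---|---|---|---|
| Fang et al. (2018) | any, at most $\tau$ | yes | with $\tau$ serial steps first | yes | momentum expansion of $y^k-w^k$ |
| Kluger et al. (2026) | one step | no | yes | by restarts | the same expansion for $\tau=1$ |
| Gürbüzbalaban et al. (2026) | fixed | no | by an outer loop | for large $\kappa$ | integral quadratic constraints |
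| This paper | any, at most $\tau$ | yes | yes | yes | comparison of two averages |

The length of the original proof has two sources:

- The gradient is evaluated at $w^k$, but the objective is expanded at $y^k$. This creates two error terms involving $\nabla f(w^k)-\nabla f(y^k)$, and a free constant that is tuned separately for NC and SC.
- The difference $y^k-w^k$ is found by unrolling the momentum recursion into nested sums of products. The resulting bound involves the averaging parameters of earlier iterations. To compare them with the current parameter, the NC proof assumes that the first $\tau$ iterations are serial.

The first source can be removed by a known idea. The serial argument of Tseng (2008) works at any query point if the objective is expanded at that same point. Kluger et al. (2026, Eq. (3)) state this for problems without a proximal term, and it is close to the treatment of shifted gradients by Devolder et al. (2014). To bound the remaining error, however, Kluger et al. return to $y^k$ and the momentum expansion.

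We remove the second source by viewing $w^k$ as the outcome of a run in which the proximal sequence is frozen. Fang et al. use such a run in their supplement to justify an implementation, where they identify it through the momentum expansion. We identify it directly and use it in place of that expansion. Without delay, this is the familiar description of the extrapolation point as an average whose last term is repeated (Wang and Abernethy, 2018). The final summation, in which squared step lengths absorb the delay errors, is standard in asynchronous analysis (see Feyzmahdavian and Johansson, 2021).

Our contributions are the following:

1. We bound the distance from the query point to the next iterate, for every delay pattern, by comparing two averages. The bound is proportional to the *current* averaging parameter, which then cancels exactly.
2. We obtain both parts of the theorem from one summation. The proof uses no extrapolation sequence $y^k$, gradient differences, subgradients or free constants.
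3. We reach the same bounds under weaker hypotheses. The serial warm-up is dropped, and the step size may be larger by a constant factor.

## 2 Preliminaries and Notations

We consider the problem

$$
\min_{x\in\mathbb R^d} F(x)=f(x)+h(x).
$$

Here $f$ is convex with $L$-Lipschitz gradient, and $h$ is proper, closed and $\mu$-strongly convex. We take $\mu=0$ for NC and $\mu>0$ for SC. We assume that $F$ has a minimizer $x^*$. As in Fang et al. (2018), each thread reads a consistent state and the delay is bounded.

**Assumption 1.** There is an integer $\tau\ge 0$ such that $\max\{0,k-\tau\}\le j(k)\le k$ for all $k$.

The delay enters the step size through the number

$$
T=1+2+\cdots+(\tau+1)=\frac{(\tau+1)(\tau+2)}{2}.
$$

We use two textbook facts. First, for any $w$, the convex model $\ell_w(u)=f(w)+\langle\nabla f(w),u-w\rangle+h(u)$ satisfies

$$
\ell_w(u)\le F(u)\le \ell_w(u)+\frac L2\|u-w\|^2\quad\text{for all }u. \tag{1}
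$$

Second, if $z$ minimizes a $\sigma$-strongly convex function $\phi$, then

$$
\phi(z)+\frac\sigma2\|u-z\|^2\le\phi(u)\quad\text{for all }u. \tag{2}
$$

## 3 AAGD

### 3.1 Momentum Compensation

Given averaging parameters $\theta_k\in(0,1]$, the momentum coefficients are $a_k=\theta_k(1-\theta_{k-1})/\theta_{k-1}$ for $k\ge1$. We write $w^k$ for the point that Fang et al. call $w^{j(k)}$.

> **Algorithm 1** AAGD (Fang et al., 2018)
>
> **Input** $\theta_k$, step size $\gamma>0$, and $x^0=z^0$.
>
> **for** $k=0$ **to** $K$, with $j=j(k)$, **do**
>
> 1. $w^k=x^j+\big(\sum_{i=j}^k a_ja_{j+1}\cdots a_i\big)(x^j-x^{j-1})$, or $w^k=x^0$ if $j=0$.
> 2. $\delta^k=\operatorname{argmin}_\delta\ h(z^k+\delta)+\langle\nabla f(w^k),\delta\rangle+\frac{\theta_k}{2\gamma}\|\delta\|^2$.
> 3. $z^{k+1}=z^k+\delta^k$.
> 4. $x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}$.
>
> **Output** $x^{K+1}$.

By line 4, $x^{k+1}$ is a weighted average of $x^j$ and $z^{j+1},\dots,z^{k+1}$. A thread that reads the state at time $j$ cannot know these $z$'s. We will check that line 1 computes the same average with each of them replaced by $z^j$. For the parameters below, none of their weights exceeds $\theta_k$, so

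$$
\|x^{k+1}-w^k\|\le\theta_k\sum_{i=j}^k\|z^{i+1}-z^j\|. \tag{3}
$$

This is the only property of momentum compensation that the analysis needs.

### 3.2 Convergence Results

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies the following for every $K\ge0$.*

*For NC, if $\gamma LT^2\le1$ and $\theta_k=\frac2{k+2}$, then*

$$
F(x^{K+1})-F(x^*)\le\frac{\theta_K^2}{2\gamma}\|z^0-x^*\|^2. \tag{4}
$$

*For SC with $\mu\le L$, if $2\gamma LT^2\le1$ and $\theta_k=\theta$ is the root in $(0,1)$ of $\theta^2=\gamma\mu(1-\theta)$, then*

$$
F(x^{K+1})-F(x^*)\le(1-\theta)^{K+1}\left(F(x^0)-F(x^*)+\Big(\frac{\theta^2}{2\gamma}+\frac{\mu\theta}2\Big)\|z^0-x^*\|^2\right). \tag{5}
$$

This contains Theorem 1 of Fang et al. (2018). Their conclusions are (4) and (5). With $s=\tau^2+3\tau$, their step size conditions are $\gamma L(2+3s^2)\le1$ for NC and $\gamma L(\frac52+s^2)\le1$ for SC. Since $T=1+s/2$, and since $s=0$ or $s\ge4$, we have

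$$
2T^2=2+2s+\frac{s^2}{2}\le2+s^2.
$$

So each of their conditions implies $2\gamma LT^2\le1$.

This comparison corrects three misprints in the original:

- The factor $\theta_K$ in (4) is printed there with index $k$.
- The root $\theta=\frac12\big(-\gamma\mu+\sqrt{\gamma^2\mu^2+4\gamma\mu}\big)$ is printed with $\gamma\mu^2$ in place of $\gamma^2\mu^2$. Their proof uses the quadratic equation above.
- The indices in $a_k$ vary across their text. We use the version in their introduction, for which their extrapolation identity holds.

**Corollary 1.** *With the largest step sizes allowed by Theorem 1, AAGD reaches accuracy $\epsilon$ with $O\big((\tau+1)^2\sqrt{L/\epsilon}\big)$ gradient evaluations for NC and $O\big((\tau+1)^2\sqrt{L/\mu}\,\log(1/\epsilon)\big)$ for SC, where the dependence on the initial point is suppressed.*

## 4 Supplementary Materials

### 4.1 Proof of Theorem 1

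Write $\Delta_k=F(x^k)-F(x^*)\ge0$ and $r_k=\|z^k-x^*\|$, and set $\delta^k=0$ for $k<0$. For SC we may assume $\Delta_0<\infty$, since (5) is trivial otherwise. For NC, terms with the coefficient $1-\theta_0=0$ are omitted.

Let $q=1$ for NC and $q=1-\theta$ for SC. In both cases $\theta_k+\gamma\mu=\theta_k/q$, and for $k\ge1$,

$$
(1-\theta_k)\theta_{k-1}\le\theta_k,\qquad \frac{1-\theta_k}{\theta_k^2}\le\frac q{\theta_{k-1}^2}. \tag{6}
$$

These inequalities are immediate for SC. For NC they reduce to $k\le k+1$ and $k(k+2)\le(k+1)^2$.

**Outline of the Proof:**

Step 1: By comparing two averages, we prove (3) and deduce

$$
\|x^{k+1}-w^k\|^2\le\theta_k^2\,T\sum_{m=0}^\tau(m+1)\|\delta^{k-m}\|^2. \tag{7}
$$

Step 2: By running the serial argument at $w^k$, we obtain

$$
\frac{2\gamma}{\theta_k^2}\Delta_{k+1}+\frac{r_{k+1}^2}{q}\le\frac{2\gamma(1-\theta_k)}{\theta_k^2}\Delta_k+r_k^2+e_k, \tag{8}
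$$

where $e_k=\gamma L\,\theta_k^{-2}\|x^{k+1}-w^k\|^2-\|\delta^k\|^2$.

Step 3: We show that $\sum_{k=0}^Kq^{K-k}e_k\le0$ and telescope (8).

**Proof of step 1:**

Fix $k$ and let $j=j(k)$. Rerun line 4 with $z$ frozen at time $j$. That is, put $\hat x^i=x^i$ for $i\le j$ and

$$
\hat x^{i+1}=(1-\theta_i)\hat x^i+\theta_iz^j\qquad(i\ge j). \tag{9}
$$

We first check that $\hat x^{k+1}=w^k$. If $j=0$, both equal $x^0$. If $j\ge1$, line 4 shows that (9) also holds for $i=j-1$. Hence for $i\ge j$,

$$
\hat x^{i+1}-\hat x^i=\theta_i(z^j-\hat x^i)=\theta_i(1-\theta_{i-1})(z^j-\hat x^{i-1})=a_i(\hat x^i-\hat x^{i-1}).
$$

Adding these increments for $i=j,\dots,k$ to $x^j$ gives line 1.

Now subtract (9) from line 4 and unroll from time $j$:

$$
x^{k+1}-w^k=\sum_{i=j}^k\lambda_i(z^{i+1}-z^j),\qquad\lambda_i=\theta_i\prod_{l=i+1}^k(1-\theta_l).
$$

The first inequality in (6) gives $0\le\lambda_j\le\dots\le\lambda_k=\theta_k$, which proves (3). Since $z^{i+1}-z^j=\delta^j+\dots+\delta^i$ and $k-j\le\tau$, it follows that

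$$
\|x^{k+1}-w^k\|\le\theta_k\sum_{m=0}^\tau(m+1)\|\delta^{k-m}\|.
$$

The weights $m+1$ sum to $T$, so the Cauchy–Schwarz inequality gives (7).

**Proof of step 2:**

Let $\ell=\ell_{w^k}$. By (1), line 4 and the convexity of $\ell$,

$$
F(x^{k+1})\le(1-\theta_k)F(x^k)+\theta_k\ell(z^{k+1})+\frac L2\|x^{k+1}-w^k\|^2.
$$

By lines 2 and 3, $z^{k+1}$ minimizes $\ell(u)+\frac{\theta_k}{2\gamma}\|u-z^k\|^2$. This function is strongly convex with modulus $\mu+\theta_k/\gamma=\theta_k/(\gamma q)$. Applying (2) at $u=x^*$ and using $\ell(x^*)\le F(x^*)$, we get

$$
\ell(z^{k+1})\le F(x^*)+\frac{\theta_k}{2\gamma}\Big(r_k^2-\frac{r_{k+1}^2}q-\|\delta^k\|^2\Big).
$$

Substituting this into the previous inequality and multiplying by $2\gamma/\theta_k^2$ gives (8).

**Proof of step 3:**

In both cases $\gamma LT^2\le q^\tau$. For NC this is the hypothesis. For SC we have $\theta\le\sqrt{\gamma\mu}\le\sqrt{\gamma L}\le1/T$ and $T\ge2\tau$, so $q^\tau\ge1-\tau\theta\ge\frac12\ge\gamma LT^2$.

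Let $S=\sum_{k=0}^Kq^{K-k}\|\delta^k\|^2$. For $0\le m\le\tau$, shifting the index gives $\sum_{k=0}^Kq^{K-k}\|\delta^{k-m}\|^2\le q^{-\tau}S$. Therefore, by (7),

$$
\sum_{k=0}^Kq^{K-k}e_k\le\big(\gamma LT^2q^{-\tau}-1\big)S\le0. \tag{10}
$$

Let $U_k$ be the left side of (8). The second inequality in (6) turns (8) into $U_k\le qU_{k-1}+e_k$ for $k\ge1$. Iterating this, bounding $U_0$ by (8), and using (10), we conclude that

$$
\Delta_{K+1}\le\frac{\theta_K^2}{2\gamma}U_K\le\frac{\theta_K^2}{2\gamma}\,q^K\left(\frac{2\gamma(1-\theta_0)}{\theta_0^2}\Delta_0+r_0^2\right).
$$

For NC we have $q=\theta_0=1$, and this is (4). For SC it is (5), because $q=1-\theta$ and $\theta^2=q(\theta^2+\gamma\mu\theta)$. ∎

### 4.2 Proof of Corollary 1

For NC, take $\gamma=1/(LT^2)$. Then (4) reads $\Delta_{K+1}\le2LT^2r_0^2/(K+2)^2$.

For SC, take $\gamma=1/(2LT^2)$. Then $\theta^2/(1-\theta)=\gamma\mu\le\frac12$, so $\theta\le\frac12$. Hence $\theta\ge\sqrt{\gamma\mu/2}=\sqrt{\mu/L}/(2T)$. The coefficient $\frac{\theta^2}{2\gamma}+\frac{\mu\theta}{2}$ in (5) equals $\mu/2$, so

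$$
\Delta_{K+1}\le\exp\Big(-\frac{K+1}{2T}\sqrt{\frac\mu L}\Big)\Big(\Delta_0+\frac\mu2r_0^2\Big).
$$

Both claims follow from $T\le(\tau+1)^2$. ∎
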